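# A Short Proof of the FedPTR Regret Bound for Linear Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

FedPTR routes queries to soft prompts using a ridge estimator shared by $N$ clients, and clips the influence of each evaluation at a level $\alpha$. Its main theorem bounds the trusted-utility regret over $Q$ interactions by $\min\{Q,\,2\beta V_Q^{(\gamma)}+Q\delta\}$, provided that $\alpha=Q^{-1/2}$ and the total corruption is at most $\sqrt Q$. We give a short, self-contained proof for bounded linear utilities and conditionally sub-Gaussian noise. The clip that limits corruption also limits noise, because the squared influences sum to at most $Q\alpha^2=1$. One convexity inequality therefore replaces the self-normalized concentration theorem. A second short calculation handles clipping, attenuation and synchronous updates together. The proof covers the classical confidence radius and also permits a radius with no dimension term.

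## 1 Introduction

Clients that share a prompt router learn from each other's evaluations, including manipulated ones. FedPTR (Anonymous, 2027) limits the damage by weighting each observation before its score arrives. Theorem 1 of that paper states that, for $\alpha=Q^{-1/2}$ and $C_{\mathrm{eval}}\le\sqrt Q$,

$$R_Q^{\mathrm{true}}\le\min\{Q,\ 2\beta V_Q^{(\gamma)}+Q\delta\}.\tag{1}$$

Here $\beta$ is the confidence radius and $V_Q^{(\gamma)}$ accounts for the cumulative uncertainty of the selected prompts.

The established route to such a bound uses a different tool for each difficulty. Clipping controls corruption, while a Gaussian mixture of supermartingales controls noise. Clipped and unclipped observations are summed separately. A further argument pays for the fact that all clients in a round use the same state.

At $\alpha=Q^{-1/2}$, much of this is unnecessary. Since $\alpha C_{\mathrm{eval}}\le1$ and $Q\alpha^2=1$, the clip normalizes the corruption and the noise at once. Since $Q\alpha=\sqrt Q$, we can also afford to lose a multiple of $\alpha$ at every interaction, which removes the need for separate sums.

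This paper makes three contributions, all for bounded linear utilities, sub-Gaussian noise, and the above threshold and corruption budget. (1) We prove the regret bound without importing any bandit lemma or vector concentration theorem. The only probabilistic tools are the inequalities of Markov and Ville. (2) We show that the radius needs no log-determinant term. (3) We recover the influence and unaffected-client guarantees from the same argument.

**The statement being proved.** The version of the source available to us omits its appendices. Its main text gives neither formal model assumptions nor formulas for $\beta$ and $V_Q^{(\gamma)}$. We use the standard assumptions of He et al. (2022), whose weighting rule FedPTR extends. To avoid depending on the missing formulas, we prove (1) for a range of radii that includes the classical one and every larger one. We also prove it with the actual cumulative uncertainty in place of $V_Q^{(\gamma)}$, so any upper bound on that quantity may be substituted. We then give an explicit upper bound.

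## 2 Related Work

**Corruption-robust linear bandits.** The closest analysis is that of He et al. (2022), who introduced the weight $\min\{1,\alpha/\kappa\}$ for an observation of uncertainty $\kappa$. They bound the noise with the self-normalized theorem of Abbasi-Yadkori et al. (2011). Fan et al. (2023) use such weights in a federation. Zhou (2026) uses them for privacy, retaining both the self-normalized theorem and the clipped/unclipped split. Our corruption estimate is that of He et al., with the attenuation factor of Anonymous (2027). The optimism step is standard.

**Dimension-free concentration.** The hyperbolic cosine potential is due to Pinelis (1994), and Martinez-Taboada et al. (2025) apply it to self-normalized processes. Following the error step by step in a shrinking norm goes back to Dani et al. (2008). Zhao et al. (2023, Theorem 2.1) showed that small leverage gives a dimension-free radius for bounded noise, through a Freedman-type inequality with larger constants and a logarithm of the horizon. We claim none of these ideas as new. We give a direct convexity proof of the Pinelis-type step needed here, with a constant good enough to recover (1) at the classical radius.

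**Batched and delayed updates.** Additive costs for stale states are known (Chan et al., 2021; Howson et al., 2022). Log-determinant potentials with matrix increments appear in Ruan et al. (2020) and Zhou (2026), where the normalized trace of each increment is bounded by a constant. We use the same potential, with a weighted average that needs no such bound.

## 3 Threat Model and Routing Protocol

**Feedback.** There are $N$ clients and $T$ rounds, and $Q=NT$. In round $t$, client $i$ selects a feature $\phi_{t,i}$ from the finite set $\mathcal X_{t,i}\subset\mathbb R^d$ of its query–prompt features. It observes

$$\widetilde r_{t,i}=\phi_{t,i}^\top w^*+\epsilon_{t,i}+c_{t,i}.$$

We use the corruption only through the pathwise bound $\sum_{t,i}|c_{t,i}|\le C_{\mathrm{eval}}$. The instantaneous and total regrets are

$$g_{t,i}=\max_{x\in\mathcal X_{t,i}}(x-\phi_{t,i})^\top w^*,\qquad R_Q^{\mathrm{true}}=\mathbb E\sum_{t,i}g_{t,i}.$$

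**Router.** Fix $\lambda,\alpha>0$ and $\gamma\ge0$, and write $\|x\|_A^2=x^\top Ax$. The shared state is

$$A_t=\lambda I+\sum_{s<t}\sum_i\omega_{s,i}\phi_{s,i}\phi_{s,i}^\top,\qquad \widehat w_t=A_t^{-1}\sum_{s<t}\sum_i\omega_{s,i}\widetilde r_{s,i}\phi_{s,i}.$$

Client $i$ selects a maximizer of $x^\top\widehat w_t+\beta_t\|x\|_{A_t^{-1}}$ over $\mathcal X_{t,i}$. Its local matrix keeps only its own observations, so $\lambda I\preceq A_{t,i}^{\mathrm{loc}}\preceq A_t$. With $\alpha/0=\infty$, define

$$\kappa_{t,i}=\|\phi_{t,i}\|_{A_t^{-1}},\qquad \Delta_{t,i}=\|\phi_{t,i}\|_{(A_{t,i}^{\mathrm{loc}})^{-1}}-\kappa_{t,i},\qquad \omega_{t,i}=\frac{\min\{1,\alpha/\kappa_{t,i}\}}{1+\gamma\Delta_{t,i}}.$$

**Assumptions.** We also index the interaction $(t,i)$ by $n=N(t-1)+i$. The following hold throughout.

- **(A1) Bounded linear utility.** We have $\|w^*\|_2\le S$. Every candidate $x$ satisfies $\|x\|_2\le L$ and has trusted utility $x^\top w^*\in[0,1]$.
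- **(A2) Sub-Gaussian noise.** There is a filtration such that, at interaction $n$, the quantities $A_t,\phi_n,\omega_n$ are $\mathcal F_{n-1}$-measurable and $\epsilon_n$ is $\mathcal F_n$-measurable. For some $\sigma>0$ and all real $z$, $\mathbb E[e^{z\epsilon_n}\mid\mathcal F_{n-1}]\le e^{\sigma^2z^2/2}$.

Set

$$G=1+\frac{\gamma L}{\sqrt\lambda},\qquad H=d\log\Big(1+\frac{QL^2}{d\lambda}\Big).$$

Since $0\le\Delta_{t,i}\le L/\sqrt\lambda$, every interaction satisfies

$$\omega\le1,\qquad \omega\kappa\le\frac{\alpha}{1+\gamma\Delta}\le\alpha,\qquad G\omega\ge\min\{1,\alpha/\kappa\}.\tag{2}$$

## 4 Motivating Observation

How much noise can pass through the clip? Write $\|\cdot\|_{(n)}=\|\cdot\|_{A_t^{-1}}$, where $t$ is the round of interaction $n$. These norms are nonincreasing in $n$, because $A_t$ is nondecreasing. Define

$$M_n=\sum_{k\le n}\epsilon_k\omega_k\phi_k,\qquad Y_n=\|M_n\|_{(n)},\qquad Y_0=0.$$

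By (2), $\|\omega_n\phi_n\|_{(n)}\le\alpha$. By (A2), the noise is conditionally centered with variance at most $\sigma^2$. Expanding a square gives

$$\mathbb E[Y_n^2\mid\mathcal F_{n-1}]\le\|M_{n-1}\|_{(n)}^2+\sigma^2\alpha^2\le Y_{n-1}^2+\sigma^2\alpha^2.$$

At $\alpha=Q^{-1/2}$, this yields $\mathbb EY_Q^2\le\sigma^2$, whatever the dimension or the number of clients. To obtain a Gaussian tail, we repeat the calculation with $\cosh$ in place of the square.

## 5 Regret from Influence Control

We state the three lemmas and the resulting guarantees here. Appendix A proves them.

### 5.1 Noise under the Clip

**Lemma 1.** *Let $u,v$ be vectors in a Euclidean space. If $\mathbb Ee^{z\epsilon}\le e^{\sigma^2z^2/2}$ for all real $z$, then*

$$\mathbb E\cosh\|u+\epsilon v\|\le e^{\sigma^2\|v\|^2/2}\cosh\|u\|.$$

Iterating this inequality controls the noise at all times.

**Lemma 2.** *If $\alpha=Q^{-1/2}$, then $\Pr(\max_{n\le Q}Y_n\ge r)\le2e^{-r^2/(2\sigma^2)}$ for every $r>0$.*

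### 5.2 Cumulative Uncertainty

**Lemma 3.** *For every set $\mathcal U$ of $m$ clients and every $\tau>0$, on every trajectory,*

$$\sum_{t=1}^T\sum_{i\in\mathcal U}\min\{\tau,\kappa_{t,i}\}\le\frac{mT\alpha}{4}+\Big(\frac G\alpha+m\tau\Big)H.$$

Taking $\tau=L/\sqrt\lambda$ bounds the untruncated sum.

### 5.3 Theoretical Guarantees

**Theorem 1.** *Assume (A1), (A2), $\alpha=Q^{-1/2}$ and $C_{\mathrm{eval}}\le\sqrt Q$. Let $\delta\in(0,1)$, and suppose that $\beta_0\le\beta_t\le\beta$ for all $t\ge1$, where $\beta$ is a constant and*

$$\beta_0=\sqrt\lambda S+1+\sigma\sqrt{2\log(2/\delta)}.$$

*Let $W=\sum_{t,i}\min\{\kappa_{t,i},1/(2\beta)\}$.*

*(a) On every trajectory,*

$$W\le V_Q^{(\gamma)}:=\frac{\sqrt Q}{4}+\Big(G\sqrt Q+\frac N{2\beta}\Big)H.$$

*(b) With probability at least $1-\delta$, we have $\|\widehat w_t-w^*\|_{A_t}\le\beta_0$ for all $t\le T+1$, and $\sum_{t,i}g_{t,i}\le2\beta W$.*

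*(c) The expected regret satisfies*

$$R_Q^{\mathrm{true}}\le\min\{Q,\ 2\beta\,\mathbb EW+Q\delta\}\le\min\{Q,\ 2\beta V_Q^{(\gamma)}+Q\delta\}.$$

*Parts (a) and (c) remain true with $\log(1/\delta)$ in place of $\log(2/\delta)$ in $\beta_0$.*

The classical radius is

$$\beta^{\mathrm{cl}}=\sqrt\lambda S+1+\sigma\sqrt{H+2\log(1/\delta)}.$$

It is at least $\beta_0$ when $H\ge\log4$. Since $H\ge\log(1+QL^2/\lambda)$, this holds whenever $QL^2\ge3\lambda$.

The last sentence of the theorem, proved in Appendix B, removes that condition for (1). Thus (1) holds at $\beta^{\mathrm{cl}}$ for all parameter values. It also holds when $\beta_t$ uses $\log\det(A_t/\lambda)$ in place of $H$. In these additional cases, our high-probability regret bound has failure probability at most $2\delta$ rather than $\delta$.

Now run the router with $\beta_t=\beta=\beta_0$ and $\delta=1/Q$. For fixed $\sigma,S,L,\lambda,\gamma$, the theorem gives

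$$R_Q^{\mathrm{true}}=O\big(d\sqrt Q\log^{3/2}Q+Nd\log Q\big).$$

This is sublinear for fixed $d$ and $N$. With $\beta^{\mathrm{cl}}$, the first term would carry $d^{3/2}$. For a single learner, He et al. (2022) already obtain linear dependence on $d$ by choosing a larger threshold.

The cross-client guarantees follow from the same proof. Define the corruption part of the estimator and the attenuated corruption by

$$e_t=A_t^{-1}\sum_{s<t}\sum_i\omega_{s,i}c_{s,i}\phi_{s,i},\qquad C_{<t}^{(\gamma)}=\sum_{s<t}\sum_i\frac{|c_{s,i}|}{1+\gamma\Delta_{s,i}}.$$

**Corollary 1.** *Under the hypotheses of Theorem 1, $|x^\top e_t|\le\alpha C_{<t}^{(\gamma)}\|x\|_{A_t^{-1}}$ for all $x$ and $t$. With probability at least $1-\delta$, every set $\mathcal U$ of $m$ clients, including the unaffected set, satisfies*

$$\sum_t\sum_{i\in\mathcal U}g_{t,i}\le\Big(\beta+\beta_0-1+\alpha C_{<T+1}^{(\gamma)}\Big)\Big[\frac{mT\alpha}4+\Big(\frac G\alpha+m\Big)H\Big].$$

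## 6 Comparison with Existing Proofs

Table 1 compares our proof with the shortest route to (1) that we know from the literature. That route combines He et al. (2022), Abbasi-Yadkori et al. (2011) and a batching argument such as that of Chan et al. (2021). We could not compare with the source's own appendix.

**Table 1: Ingredients of the two proofs.**

| Step | Established route | This paper |
|---|---|---|
| Noise | A supermartingale for each direction, a $d$-dimensional Gaussian mixture, evaluation of the integral, Ville's inequality and a determinant bound | Two-point convexity, one supermartingale and Ville's inequality |
| Clipping | Two separate sums and Cauchy–Schwarz | $(\kappa-\alpha/2)^2\ge0$ |
| Synchronous rounds | Auxiliary within-round matrices, a norm comparison and a count of doubling rounds | A weighted average of two bounds |
| Corruption, optimism and log-determinant telescoping | Standard | Unchanged |

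The simplification uses the theorem's threshold $\alpha=Q^{-1/2}$. For general $\alpha$, the noise scale in Lemma 2 becomes $\sigma\alpha\sqrt Q$. The argument therefore does not replace the self-normalized theorem for unclipped LinUCB.

## 7 Conclusion

For bounded linear utilities and sub-Gaussian noise, the influence bound $\omega\kappa\le Q^{-1/2}$ controls both the noise and up to $\sqrt Q$ of corruption. The lower bound on the weights in (2) then controls cumulative uncertainty. These two facts give the FedPTR regret theorem, with a confidence radius that has no dimension term.

## AI Use Statement

An AI system wrote this paper, including its proofs. The proofs have not been formally verified.

## Appendix A: Proofs

We use Ville's inequality: a nonnegative supermartingale with $Z_0=1$ satisfies $\Pr(\max_{n\le Q}Z_n\ge a)\le1/a$ for $a>0$. This is Markov's inequality applied to the process stopped when it first reaches $a$.

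**Proof of Lemma 1.** Put $a=\|u\|$ and $b=\|v\|$. Choose $p\in[0,1]$ with $\langle u,v\rangle=(2p-1)ab$. Then, for every value of $\epsilon$,

$$\|u+\epsilon v\|^2=p(a+\epsilon b)^2+(1-p)(a-\epsilon b)^2.$$

The function $\cosh\sqrt y=\sum_{k\ge0}y^k/(2k)!$ is convex on $[0,\infty)$, so

$$\cosh\|u+\epsilon v\|\le p\cosh(a+\epsilon b)+(1-p)\cosh(a-\epsilon b).$$

For either sign,

$$\mathbb E\cosh(a\pm\epsilon b)=\tfrac12\big(e^a\,\mathbb Ee^{\pm\epsilon b}+e^{-a}\,\mathbb Ee^{\mp\epsilon b}\big)\le e^{\sigma^2b^2/2}\cosh a.\qquad\square$$

**Proof of Lemma 2.** Fix $\theta>0$. Conditionally on $\mathcal F_{n-1}$, apply Lemma 1 in the norm $\|\cdot\|_{(n)}$ to $u=\theta M_{n-1}$ and $v=\theta\omega_n\phi_n$. Here $\|u\|_{(n)}\le\theta Y_{n-1}$ and $\|v\|_{(n)}^2\le\theta^2/Q$. Hence

$$Z_n=e^{-n\theta^2\sigma^2/(2Q)}\cosh(\theta Y_n)\tag{3}$$

is a nonnegative supermartingale with $Z_0=1$. Take $\theta=r/\sigma^2$. If $Y_n\ge r$ for some $n\le Q$, then

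$$Z_n\ge\tfrac12e^{\theta r-\theta^2\sigma^2/2}=\tfrac12e^{r^2/(2\sigma^2)}.$$

Ville's inequality gives the claim. $\square$

**Proof of Lemma 3.** By (2) and $(\kappa-\alpha/2)^2\ge0$, every interaction satisfies

$$\kappa-\frac\alpha4\le\min\Big\{\frac{\kappa^2}\alpha,\kappa\Big\}\le\frac G\alpha\,\omega\kappa^2.$$

Put

$$a_t=\sum_{i\in\mathcal U}\min\{\tau,\kappa_{t,i}\}-\frac{m\alpha}4,\qquad u_t=\sum_{i=1}^N\omega_{t,i}\kappa_{t,i}^2.$$

Then $a_t\le Gu_t/\alpha$ and $a_t\le m\tau$. Add $u_t$ times the second inequality to the first, and divide by $1+u_t$:

$$a_t\le\Big(\frac G\alpha+m\tau\Big)\frac{u_t}{1+u_t}\le\Big(\frac G\alpha+m\tau\Big)\log(1+u_t).$$

The matrix $B_t=A_t^{-1/2}(A_{t+1}-A_t)A_t^{-1/2}$ is positive semidefinite with trace $u_t$. Hence $1+u_t\le\det(I+B_t)=\det A_{t+1}/\det A_t$, and

$$\sum_t\log(1+u_t)\le\log\det(A_{T+1}/\lambda)\le H.$$

The last step is the AM–GM inequality for the eigenvalues, with $\operatorname{tr}A_{T+1}\le d\lambda+QL^2$. Summing the bounds on $a_t$ proves the lemma. $\square$

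**Proof of Theorem 1(a)–(c).** Part (a) is Lemma 3 with $m=N$ and $\tau=1/(2\beta)$.

For (b), the definition of the estimator gives

$$\widehat w_t-w^*=-\lambda A_t^{-1}w^*+e_t+A_t^{-1}M_{N(t-1)}.$$

Since $A_t\succeq A_s$ for $s<t$, the triangle inequality and (2) give

$$\|e_t\|_{A_t}\le\sum_{s<t}\sum_i|c_{s,i}|\,\omega_{s,i}\kappa_{s,i}\le\alpha C_{<t}^{(\gamma)}\le1.\tag{4}$$

Using also $A_t\succeq\lambda I$, we obtain

$$\rho_t:=\|\widehat w_t-w^*\|_{A_t}\le\sqrt\lambda S+\alpha C_{<t}^{(\gamma)}+Y_{N(t-1)}.\tag{5}$$

By Lemma 2, the event $\mathcal E=\{\max_nY_n\le\sigma\sqrt{2\log(2/\delta)}\}$ has probability at least $1-\delta$. On $\mathcal E$, we have $\rho_t\le\beta_0$ for all $t\le T+1$.

Whenever $\rho_t\le\beta_t$, every candidate $x\in\mathcal X_{t,i}$ satisfies

$$x^\top w^*\le x^\top\widehat w_t+\beta_t\|x\|_{A_t^{-1}}\le\phi_{t,i}^\top\widehat w_t+\beta_t\kappa_{t,i}\le\phi_{t,i}^\top w^*+(\rho_t+\beta_t)\kappa_{t,i}.$$

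Utilities lie in $[0,1]$, so in such a round

$$g_{t,i}\le\min\{1,(\rho_t+\beta_t)\kappa_{t,i}\}\le2\beta\min\{\kappa_{t,i},1/(2\beta)\}.\tag{6}$$

Summing proves (b). The total regret never exceeds $Q$ and $\Pr(\mathcal E^c)\le\delta$, so taking expectations proves (c). $\square$

**Proof of Corollary 1.** The influence bound follows from (4) by Cauchy–Schwarz. Let $D=\beta+\beta_0-1+\alpha C_{<T+1}^{(\gamma)}$, so that $D\ge1$. On $\mathcal E$, (5) gives $\rho_t+\beta_t\le D$, and (6) gives $g_{t,i}\le D\min\{1,\kappa_{t,i}\}$. Apply Lemma 3 with $\tau=1$. $\square$

## Appendix B: Replacing $\log(2/\delta)$ by $\log(1/\delta)$

This appendix proves the last sentence of Theorem 1. It is not needed for $\beta^{\mathrm{cl}}$ when $QL^2\ge3\lambda$. Part (a) does not use $\beta_0$, so only (c) requires proof.

Let $r=\sigma\sqrt{2\log(1/\delta)}$, $s_t=(t-1)/T$ and $p_t=\Pr(Y_{N(t-1)}>r)$. By (5), inequality (6) holds in round $t$ whenever $Y_{N(t-1)}\le r$. Any other round costs at most $N$. Thus

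$$R_Q^{\mathrm{true}}\le2\beta\,\mathbb EW+N\sum_tp_t,$$

and it suffices to show that $\sum_tp_t\le T\delta$.

By (3), $\mathbb E\cosh(\theta Y_{N(t-1)})\le e^{s_t\theta^2\sigma^2/2}$ for every $\theta>0$. Markov's inequality for $\cosh(\theta Y_{N(t-1)})-1$ and convexity of the exponential give

$$p_t\le s_t\,\frac{e^{\theta^2\sigma^2/2}-1}{\cosh(\theta r)-1}.$$

If $\delta\le1/2$, take $\theta=r/\sigma^2$. The fraction equals $2\delta/(1+\delta-\delta^2-\delta^3)$, which is at most $2\delta$. Since $\sum_ts_t\le T/2$, the claim follows.

If $\delta>1/2$, let $\theta\downarrow0$. The fraction tends to $1/(2\log(1/\delta))$, which is at most $1/(2(1-\delta))$. A left Riemann sum of a nondecreasing function is at most its integral, so

$$\frac1T\sum_tp_t\le\int_0^1\min\Big\{1,\frac{s}{2(1-\delta)}\Big\}\,ds=\delta.\qquad\square$$
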